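# Distributed Robust Optimization with Monotone Constraints: A Primal-Dual Cutting-Plane Method with $\tilde O(\sqrt{N/\epsilon})$ Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract** Yang, Huang, Wu, Wang and Chiang showed that a primal-dual cutting-plane method for robust optimization closes its sub-optimality gap in the limit. We ask how fast the gap can be closed. The setting has $N$ nonnegative variables, $M$ monotone robust constraints with a bounded feasible region, and a continuous concave objective that is nonnegative at the origin. We give a deterministic method that returns a feasible solution with certified relative gap $\epsilon\le1$ in $O(\sqrt{N/\epsilon}\,\log(2MN/\epsilon))$ rounds, whatever the uncertainty sets. In each round every constraint produces one cut, and a coordinator needs only their sum. For $1/N\le\epsilon\le1$, the bound is optimal up to its logarithmic factor among deterministic methods that access the objective and the constraints through separate optimization oracles. We also show that a factor-two solution can require $\Omega(N^{1/3}/\log N)$ messages in any randomized protocol with messages of polynomial length. Our bounds count rounds and oracle calls, with exact local computation; they are not running-time bounds.

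## 1 Introduction

Resource allocation in a communication network must often remain feasible when links fail or coefficients are misestimated. Robust optimization handles this by replacing each linear constraint with a family of constraints, one for each point of an uncertainty set. The family may be infinite, and it is usually known only to the network element that owns the constraint. The cost of robustness therefore includes the communication needed to coordinate these elements.

Yang et al. [1] proposed a primal-dual cutting-plane method for this purpose. Each constraint supplies cuts, and a master problem optimizes over them. When the constraints are monotone, scaling the master solution gives a feasible point [1, Theorem 1]. Their general convergence theorem [1, Theorem 2] states that the relative gap between the two solutions tends to zero. It gives no rate.

Several related guarantees are known. The iteration bound for the cutting-set method in [2] is exponential in the number $N$ of variables, and the distributed method in [3] converges asymptotically. For general uncertainty sets, reductions to online learning [4,5] take $O(\epsilon^{-2})$ iterations, with constants that depend on diameters and gradient bounds. Volumetric cutting-plane methods [6,7] take $O(N\log(N/\epsilon))$ iterations on a well-scaled problem. Nesterov's ellipsoidal rounding gives $\tilde O(\sqrt N/\epsilon)$ iterations for explicitly given nonnegative linear programs [8]. Recently, Diakonikolas and Kornowski [9] obtained a nearly tight bound of $\tilde O(1/\epsilon)$ matrix-vector products for packing and covering linear programs. That result concerns a linear objective and a finite matrix, whereas the objective in [1] is a general concave function.

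We prove three results for monotone constraints and concave objectives, under Assumption 1 below.

- A modified primal-dual cutting-plane method reaches relative gap $\epsilon$ in $O(\sqrt{N/\epsilon}\log(2MN/\epsilon))$ rounds (Theorem 1). Up to logarithms, this is below both $N$ and $\sqrt N/\epsilon$ when $1/N\ll\epsilon\ll1$. At $\epsilon=N^{-1/2}$, for example, both of those equal $N$, while the new bound is $N^{3/4}$.
- Every deterministic method that accesses the objective and the constraints through separate optimization oracles needs $\Omega(\min\{N,\sqrt{N/\epsilon}\})$ calls, even with one constraint (Theorem 2).
- Without the oracle restriction, and with randomization, a factor-two solution still needs $\Omega(N^{1/3}/\log N)$ messages of polynomial length (Theorem 3).

The method draws on several known ideas. The initial scaling uses proportional fairness [10] and a multiplicative update of the type studied by Cover [11]. The constraints run a variant of the exponential method of multipliers [12], with a correction as in mirror-prox [13]. The coordinator projects onto level sets [14]. Its progress is measured by the Wills functional [15,16], and related potentials have been used in contextual search [17]. Increasing the weights of a few troublesome coordinates is in the spirit of width reduction [18]. Our contribution to the upper bound is a coupling of the multipliers with a weighted Wills functional, under which both reach their limits after about $\sqrt{N/\epsilon}$ steps.

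Section 2 develops the method. Section 3 proves the lower bounds, and Section 4 concludes.

## 2 General Framework

### 2.1 Optimization Model

We consider the robust problem in the protection-function form of [1]:

$$
\begin{aligned}
&\text{maximize}&& f_0(x)\\
&\text{subject to}&& \bar a_j^Tx+g_j(x)\le b_j,\quad 1\le j\le M,\\
&\text{variables}&& x\in\mathbb R^N_+ .
\end{aligned}\tag{1}
$$

Here $g_j(x)=\max_{a\in\mathcal A_j}(a-\bar a_j)^Tx$ for a compact uncertainty set $\mathcal A_j$. Let $X_j$ be the set of $x\succeq0$ satisfying row $j$, let $X=\bigcap_jX_j$, and let $f^*$ be the optimal value. A subset of $\mathbb R^N_+$ is *down-closed* if, whenever it contains $x$, it contains all $y$ with $0\preceq y\preceq x$.

**Assumption 1** *Each $X_j$ is compact, convex and down-closed, and contains a strictly positive point. The function $f_0:\mathbb R^N_+\to\mathbb R$ is continuous and concave, and $f_0(0)\ge0$.*

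The conditions of [1, Theorem 1], namely $\bar a_j\succeq0$ and $g_j$ nondecreasing, make $X_j$ down-closed. It contains a positive point if $b_j>0$. If only $X$ is bounded, we intersect every $X_j$ with a known box containing $X$. The size of this box does not enter our bounds.

The condition $f_0(0)\ge0$ makes relative error meaningful, and it gives

$$f_0(tx)\ge tf_0(x),\qquad 0\le t\le1. \tag{2}$$

The objective need not be smooth, separable or monotone. A utility $\sum_i\omega_i\ln x_i$, with positive weights summing to one, is covered by taking $f_0(x)=\prod_i x_i^{\omega_i}$.

Each row knows only its own set, and a coordinator holds $f_0$. In one *round*, the coordinator broadcasts $O(N)$ real numbers. Every row then optimizes a separable function over $X_j$ and obtains one cut, that is, a linear inequality valid on $X_j$. The coordinator receives the sum of these cuts and solves at most one convex problem involving $f_0$.

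### 2.2 Distributed Scaling of the Variables

We first remove the dependence on the magnitudes of the data.

**Algorithm 1** *(Distributed scaling)*

1. Set $\theta_{ji}=1/M$ for all $j,i$, and set $k=\max\{1,\lceil\log_2M\rceil\}$.
2. For $s=1,\dots,k$, each row $j$ computes the maximizer $x_j^s$ of $\sum_i\theta_{ji}\ln x_i$ over $X_j$. Define $h^s$ by $1/h_i^s=\sum_j\theta_{ji}/x_{ji}^s$. Then replace $\theta_{ji}$ by $\theta_{ji}h_i^s/x_{ji}^s$.
3. Return $u$, where $u_i=\frac12\big(\prod_{s=1}^kh_i^s\big)^{1/k}$.

**Proposition 1** *The vector $u$ belongs to $X$. The inequalities $\sum_ix_i/h_i^s\le N$ are sums of cuts, and for $x\succeq0$ they together imply $\sum_ix_i/u_i\le2N$.*

*Proof* The update preserves $\theta_{ji}>0$ and $\sum_j\theta_{ji}=1$. Optimality of $x_j^s$ gives the cut $\sum_i\theta_{ji}x_i/x_{ji}^s\le\sum_i\theta_{ji}$. Summing over $j$ gives $\sum_ix_i/h_i^s\le N$. By the arithmetic-geometric mean inequality,

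$$\sum_i\frac{x_i}{2u_i}\le\frac1k\sum_s\sum_i\frac{x_i}{h_i^s}\le N.$$

The final value of $\theta_{ji}$ is $M^{-1}\prod_s(h_i^s/x_{ji}^s)$, and it is at most one. Hence

$$u_i\le\frac{M^{1/k}}2\Big(\prod_sx_{ji}^s\Big)^{1/k}\le\frac1k\sum_sx_{ji}^s .$$

Since $X_j$ is convex and down-closed, $u\in X_j$ for every $j$. ∎

From now on we measure $x_i$ in units of $u_i$. Thus

$$\mathbf 1\in X\subseteq S:=\{x\succeq0:\ \mathbf 1^Tx\le2N\}. \tag{3}$$

### 2.3 Distributed Algorithm for a Given Objective Level

Fix a level $v$ and a tolerance $0<\delta\le N$. We want either a point of $(1+\delta)X$ with value at least $v$, or cuts proving that $f^*<v$. Set

$$\gamma=\sqrt{\delta/N},\qquad \tau=\sqrt{N\delta},\qquad \sigma=\tau/4,\qquad T=\Big\lceil\frac2\gamma\ln\frac{4MN}\gamma\Big\rceil .$$

For weights $\rho\succeq\mathbf 1$, write $\langle x,y\rangle_\rho=\sum_i\rho_ix_iy_i$, with associated norm $\|\cdot\|_\rho$ and distance $\operatorname{dist}_\rho$. For a nonempty compact convex set $K$, define

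$$\varphi_{K,\rho}(\zeta)=\exp\Big(-\frac{\operatorname{dist}_\rho(\zeta,K)^2}{2\sigma^2}\Big),\qquad \zeta\in\mathbb R^N.$$

This function is integrable and log-concave. Its *centroid* is $\int\zeta\,\varphi_{K,\rho}(\zeta)\,d\zeta\big/\int\varphi_{K,\rho}$.

**Algorithm 2** *(Level test)*

1. Set $K=S$, $\rho=\mathbf 1$, and $w_{ji}=1/(MN)$ for all $j,i$.
2. The coordinator broadcasts the centroid $z$ of $\varphi_{K,\rho}$.
3. Each row $j$ computes
$$x_j=\arg\min_{x\in X_j}\sum_iw_{ji}e^{(z_i-x_i)/\tau},\qquad a_{ji}=w_{ji}e^{(z_i-x_{ji})/\tau}.$$
The coordinator receives $\sum_ja_j$ and $\sum_ja_j^Tx_j$.
4. Let
$$Y=\Big\{y\in K:\ f_0(y)\ge v,\ \sum_ja_j^T(y-x_j)\le0\Big\}.$$
If $Y$ is empty, *reject* the level and stop. Otherwise let $y$ minimize $\|y-z\|_\rho$ over $Y$.
5. *(Null step)* If $\|y-z\|_\rho>\tau/2$, replace $K$ by $\{x\in K:\langle y-z,x-y\rangle_\rho\ge0\}$ and go to step 2.
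6. *(Serious step)* Otherwise record $y$, and put
$$A=1+\sum_{j,i}a_{ji},\qquad \pi_i=\frac1A\sum_ja_{ji},\qquad I=\{i:\pi_i>\gamma\rho_i\}.$$
Each row replaces $w_{ji}$ by $w_{ji}e^{(y_i-x_{ji})/\tau}$. Then, for every $i\in I$, the coordinator doubles $\rho_i$ and every row halves $w_{ji}$.
7. If $T$ points have been recorded, return their average $\bar y$. Otherwise go to step 2.

By optimality in step 3, $a_j^T(x-x_j)\le0$ for all $x\in X_j$. The linear constraint in step 4 is therefore a sum of cuts.

We analyze the serious steps first. Halving the multipliers in step 6 is what limits the number of changes to the norm.

**Lemma 1** *The total number of doublings of entries of $\rho$ is at most $5/\gamma+2T$. If Algorithm 2 returns $\bar y$, then $f_0(\bar y)\ge v$ and $\bar y/(1+\delta)\in X$.*

*Proof* Let $Z=1+\sum_{j,i}w_{ji}$. Initially $Z=2$, and null steps do not change it. Consider a serious step, with $Z$ and $Z'$ the values before and after it. Put $d=(y-z)/\tau$. Then $\sum_i\rho_id_i^2\le1/4$, and in particular $|d_i|\le1/2$.

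We have $(y_i-x_{ji})/\tau=d_i+\ln(a_{ji}/w_{ji})$. Since $y$ satisfies the summed cut,

$$0\ge A\,\pi^Td+\sum_{j,i}a_{ji}\ln\frac{a_{ji}}{w_{ji}}\ge A\,\pi^Td+A\ln\frac AZ. \tag{4}$$

The last step is the log-sum inequality, with the extra term $1\cdot\ln(1/1)=0$ included.

For $|t|\le1/2$ we have

$$e^t\le1+t+t^2,\qquad \tfrac12e^t\le1+t-\tfrac16 .$$

By convexity, the second inequality need only be checked at the two endpoints. Apply the first inequality outside $I$, where $\pi_i\le\gamma\rho_i$. Apply the second on $I$, where $\pi_i>\gamma$. Since $1/A+\sum_i\pi_i=1$,

$$\frac{Z'}A=\frac1A+\sum_{i\notin I}\pi_ie^{d_i}+\frac12\sum_{i\in I}\pi_ie^{d_i}\le1+\pi^Td+\frac\gamma4-\frac\gamma6|I|.$$

Take logarithms, use $\ln(1+t)\le t$, and apply (4). This gives $\ln Z'\le\ln Z+\gamma/4-\gamma|I|/6$. After at most $T$ serious steps containing $R$ doublings in total,

$$0\le\ln Z\le\ln2+\frac{\gamma T}4-\frac{\gamma R}6 . \tag{5}$$

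The bound on $R$ follows.

A weight is doubled only when $\gamma\rho_i<\pi_i<1$. As $\gamma\le1$, we always have $\rho_i\le2/\gamma$. Suppose that $T$ serious steps are completed, and let $\bar x_j\in X_j$ be the average of $x_j$ over them. The update rule and (5) give

$$\frac{\exp\big(T(\bar y_i-\bar x_{ji})/\tau\big)}{MN\rho_i}=w_{ji}\le Z\le2e^{\gamma T/4}.$$

Consequently,

$$\bar y_i-\bar x_{ji}\le\frac\tau T\ln\frac{4MN}\gamma+\frac{\tau\gamma}4\le\tau\gamma=\delta .$$

Thus $0\preceq\bar y/(1+\delta)\preceq(\bar x_j+\delta\mathbf 1)/(1+\delta)$. The right side is in $X_j$ by (3), so $\bar y/(1+\delta)\in X_j$ for every $j$. Concavity gives $f_0(\bar y)\ge v$. ∎

To count the null steps, we use the logarithm of a weighted Wills functional,

$$\Phi(K,\rho)=\ln\Big((2\pi\sigma^2)^{-N/2}\int_{\mathbb R^N}\varphi_{K,\rho}\Big).$$

We also need Grünbaum's inequality for log-concave densities: every halfspace containing the centroid of a log-concave probability density has probability at least $1/e$ [19, Lemma 5.12]. Part 2 of the next lemma is a version of McMullen's inequality [15,16] for the simplex, which we prove directly.

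**Lemma 2** *The potential $\Phi$ has the following properties.*

1. *$\Phi(K,\rho)$ is nonincreasing in each $\rho_i$, and $\Phi(K,\rho)\ge-\frac12\sum_i\ln\rho_i$.*
2. *$\Phi(S,\mathbf 1)\le1+8\lambda/\gamma$, where $\lambda=\sqrt{2\ln(2N)}$.*
3. *A null step leaves $K$ nonempty and decreases $\Phi$ by at least $1/4$.*

*Proof* Distances are nondecreasing in $\rho$. For any fixed $x\in K$ we have $\varphi_{K,\rho}(\zeta)\ge\exp(-\|\zeta-x\|_\rho^2/(2\sigma^2))$. Integration proves part 1.

For part 2, every $t\in S/\sigma$ satisfies $t\succeq0$ and $\sum_it_i\le8/\gamma$. Hence

$$\varphi_{S,\mathbf 1}(\sigma s)\le e^{8\lambda/\gamma}\prod_i\ \sup_{t_i\ge0}\exp\big(-\tfrac12(s_i-t_i)^2-\lambda t_i\big).$$

The supremum equals $e^{-s_i^2/2}$ for $s_i\le\lambda$, and equals $e^{-\lambda^2/2-\lambda(s_i-\lambda)}$ for $s_i>\lambda$. Its integral is at most

$$\sqrt{2\pi}+e^{-\lambda^2/2}/\lambda\le\sqrt{2\pi}\,(1+1/N).$$

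Multiplying these bounds proves part 2.

For part 3, the new set $K'$ contains $y$. Write $\varphi=\varphi_{K,\rho}$ and $\varphi'=\varphi_{K',\rho}\le\varphi$. Put

$$\nu=\frac{y-z}{\|y-z\|_\rho},\qquad G=\{\zeta:\langle\nu,\zeta-z\rangle_\rho\le0\}.$$

Every $x\in K'$ has $\langle\nu,x-z\rangle_\rho\ge2\sigma$. For $\zeta\in G$ it follows that

$$\|\zeta+2\sigma\nu-x\|_\rho^2\le\|\zeta-x\|_\rho^2-4\sigma^2 .$$

Therefore $\varphi'(\zeta)\le e^{-2}\varphi'(\zeta+2\sigma\nu)$ on $G$, and so $\int_G\varphi'\le e^{-2}\int\varphi'$. By Grünbaum's inequality, $G$ carries at least one third of the mass of $\varphi$. We conclude that

$$(1-e^{-2})\int\varphi'\le\int_{\mathbb R^N\setminus G}\varphi'\le\int_{\mathbb R^N\setminus G}\varphi\le\frac23\int\varphi .$$

Finally, $\ln\big(\tfrac32(1-e^{-2})\big)>1/4$. ∎

**Proposition 2** *Algorithm 2 stops after $O(\gamma^{-1}\ln(4MN/\gamma))$ rounds. If it rejects, then $f_0(x)<v$ for every $x\in S$ that satisfies all the summed cuts it generated. In particular, $f^*<v$.*

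*Proof* There are at most $T$ serious steps, and none increases $\Phi$. By Lemma 1 and part 1 of Lemma 2, $\Phi$ never falls below $-\frac12(5/\gamma+2T)$. Parts 2 and 3 then bound the number of null steps by

$$4+\frac{32\lambda+10}{\gamma}+4T.$$

This proves the round bound.

Suppose that $x\in S$ satisfies all the summed cuts and has $f_0(x)\ge v$. Whenever $x\in K$, we also have $x\in Y$. The optimality condition for the projection onto the convex set $Y$ then gives $\langle y-z,x-y\rangle_\rho\ge0$, so a null step does not remove $x$. By induction, $Y$ is never empty, and the algorithm cannot reject. ∎

### 2.4 Primal-dual Cutting-plane Method

It remains to search for the optimal level. We tie the tolerance of each test to the current gap, so that the search costs only a constant factor.

**Algorithm 3** *(Primal-dual cutting-plane method with accuracy $\epsilon$)*

1. Run Algorithm 1 and rescale the variables.
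2. Let $\hat x$ maximize $f_0$ over $S$. Set $U=f_0(\hat x)$, $L=U/(2N)$ and $\tilde x=\hat x/(2N)$.
3. If $U\le(1+\epsilon)L$, return $\tilde x$ and $U$.
4. Run Algorithm 2 with $\delta=(U/L)^{1/3}-1$ and $v=(1+\delta)^2L$.
5. If it rejects, set $U=v$. Otherwise set $\tilde x=\bar y/(1+\delta)$ and $L=v/(1+\delta)$. Go to step 3.

**Theorem 1** *Under Assumption 1, for every $0<\epsilon\le1$, Algorithm 3 stops after*

$$O\Big(\sqrt{N/\epsilon}\;\log\frac{2MN}\epsilon\Big)$$

*rounds, with an absolute implied constant. Its output $\tilde x$ is feasible for (1). If $\bar x$ maximizes $f_0$ over the nonnegative points satisfying all generated summed cuts, then*

$$f_0(\tilde x)\le f^*\le f_0(\bar x)\le U\le(1+\epsilon)f_0(\tilde x). \tag{6}$$

*Proof* We maintain three invariants: $\tilde x\in X$; $f_0(\tilde x)\ge L$; and $f_0\le U$ on the nonnegative points satisfying the cuts. They hold after step 2 by (2), (3) and Proposition 1, because $\hat x/(2N)\preceq\mathbf 1$. Lemma 1, Proposition 2 and (2) show that step 5 preserves them. This proves (6) at termination.

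Initially $U\ge f_0(0)\ge0$, and the algorithm stops at once if $U=0$. Otherwise let $\ell=\ln(U/L)$, which starts at $\ln(2N)$. Both outcomes of step 5 multiply $\ell$ by $2/3$. Every test therefore has $\delta\le(2N)^{1/3}-1\le N$, as required.

A test is run only if $\ell>\ln(1+\epsilon)\ge\epsilon/2$, and it has $\delta\ge\ell/3\ge\epsilon/6$. Summing backwards from the last test gives

$$\sum_{\text{tests}}\sqrt{N/\delta}\le\sqrt{6N/\epsilon}\,\sum_{k\ge0}(2/3)^{k/2}=O(\sqrt{N/\epsilon}).$$

In every test, $\ln(4MN/\gamma)=O(\log(2MN/\epsilon))$. Proposition 2 now gives the bound, since steps 1 and 2 add only $O(\log(2M))$ rounds. ∎

**Comment 1** *When $f^*>0$, inequality (6) bounds the sub-optimality gap $1-f_0(\tilde x)/f_0(\bar x)$ of [1] by $\epsilon$. A row keeps only $O(N)$ numbers between rounds and stores no old cuts. Since only sums of cuts are used, they can be aggregated along a tree, with $O(N)$ numbers per edge and round.*

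**Comment 2** *Computing an exact centroid is expensive. The proof uses only that every halfspace containing $z$ carries at least one third of the mass of $\varphi_{K,\rho}$. Any point with this property can be used in step 2 of Algorithm 2.*

## 3 Limits on Distributiveness

### 3.1 Oracle Model

An *oracle method* knows $N$, $M$ and a bounding box. It learns the instance through two kinds of calls.

- An *objective call* minimizes a function of the method's choice over the hypograph $\{(x,s):x\succeq0,\ s\le f_0(x)\}$.
- A *row call* minimizes a function of the method's choice over one set $X_j$.

The chosen functions need not be convex. They may take the value $+\infty$, so they can impose additional constraints. We require only that each problem posed has a minimizer or is infeasible. The oracle returns any minimizer or reports infeasibility. It may also supply linear inequalities valid on the set, such as supporting halfspaces that certify its answer. Computation between calls is free.

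This model includes function values, supergradients, projections, proximal steps and master problems over accumulated cuts. In particular, it includes the projection-based method of [1] and Algorithm 3. For $M=1$, a round of Algorithm 3 makes at most two calls.

### 3.2 Performance-Distributiveness Tradeoff

We use a resisting oracle that chooses new directions orthogonal to its earlier answers, following Nemirovski and Yudin [20]. As observed in [9], orthogonality is hard to reconcile with nonnegative data. Our directions are coordinate vectors with small corrections, chosen so that the corrections accumulate slowly.

We use the following result of Cohen et al. [21, Lemma 1]. For any real matrix $B$ with $d$ columns and any $\alpha>0$, there is a diagonal matrix $W$, with diagonal entries in $[0,1]$, such that:

- at most $d/\alpha$ diagonal entries of $W$ differ from one;
- the orthogonal projector $H$ onto the column space of $WB$ satisfies $H_{ii}\le\alpha$ for all $i$.

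**Lemma 3** *Let $T$ be a positive integer and $\alpha=16T/N$. Let $E\subseteq\mathbb R^N$ be a subspace of dimension at most $4T$, let $J$ be a set of at least $N/2$ coordinates, and let $\mu,\mu'\in\mathbb R^N$. There is a vector $e_i-c$ orthogonal to $E$ such that $c$ is supported on $J$ and*

$$\|c\|_\infty\le\alpha,\qquad\|c\|_2^2\le\alpha,\qquad|c^T\mu|\le\frac{3\|\mu\|_2}{\sqrt N},\qquad|c^T\mu'|\le\frac{3\|\mu'\|_2}{\sqrt N}.$$

*Proof* Restrict all vectors to $J$. Apply the cited result to a matrix with $4T$ columns spanning the restriction of $E$. At least $N/4$ indices $i\in J$ have $W_{ii}=1$. For such an index, put $c=WHe_i$ and extend it by zeros. Then $e_i-c=W(e_i-He_i)$ is orthogonal to $E$. Moreover, $|c_l|\le\sqrt{H_{ll}H_{ii}}\le\alpha$ and $\|c\|_2^2\le H_{ii}\le\alpha$.

We have $c^T\mu=(HW\mu)_i$ and $\|HW\mu\|_2\le\|\mu\|_2$. Hence at most $N/9$ indices violate the inequality for $\mu$, and likewise for $\mu'$. Since $2N/9<N/4$, a suitable index exists. ∎

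**Theorem 2** *Let $0<\epsilon\le1$. Suppose that a deterministic oracle method returns $\tilde x\in X$ with $(1+\epsilon)f_0(\tilde x)\ge f^*$, for every instance satisfying Assumption 1 and all correct oracle answers. In the worst case it makes at least*

$$T=\Big\lfloor\tfrac1{72}\min\big\{N,\sqrt{N/\epsilon}\big\}\Big\rfloor$$

*calls. This holds already for $M=1$, a polytope uncertainty set, and a nondecreasing piecewise linear objective.*

*Proof* Assume that $T\ge1$ and that the method always makes fewer than $T$ calls. Put $\alpha=16T/N<1/4$ and $\xi=1/(64T)$. Let $\Delta=\{x\succeq0:\mathbf 1^Tx=1\}$.

*The instances.* We will construct mutually orthogonal vectors $p_1,q_1,p_2,q_2,\dots$, all orthogonal to $\mathbf 1$. They define

$$
\begin{aligned}
Q_t&=\{x\in\Delta:\ q_r^Tx=0\ \text{ for }1\le r\le t\},\\
C_t&=\Big\{y\in\Delta:\ \Big(2\sum_{r<s}q_r+p_s+q_s\Big)^Ty\ge\xi\ \text{ for }1\le s\le t\Big\},\\
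X^t&=\{x\succeq0:\ x\preceq x'\text{ for some }x'\in Q_t\},\\
f^t(x)&=\max\{\beta\ge0:\ \beta y\preceq x\text{ for some }y\in C_t\}.
\end{aligned}
$$

The set $X^t\subseteq[0,1]^N$ is a down-closed polytope containing $\mathbf 1/N$. It is therefore described within $\mathbb R^N_+$ by finitely many inequalities $a^Tx\le1$ with $a\succeq0$. These form one robust row, whose uncertainty set is the convex hull of their coefficient vectors and the nominal vector $0$.

We show below that $C_t$ is nonempty. Substituting $y'=\beta y$ expresses $f^t(x)$ as the value of a linear program with $x$ on the right-hand side. Hence $f^t$ is concave, piecewise linear and nondecreasing, with $f^t(0)=0$. Both $X^t$ and $f^t$ are nonincreasing in $t$.

*The vectors.* Each answer will have at most one associated *witness* in $\Delta$. Each $p_r$ and $q_r$ will have the form $e_i-c$. Let $\mu$ and $\mu'$ be the sums of the corrections $c$ of the earlier $p_r$ and the earlier $q_r$, respectively.

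At step $t\le T$, let $J=\{l:\mu_l\le\alpha,\ \mu'_l\le\alpha\}$. Let $E$ be spanned by $\mathbf 1$, the earlier vectors and the witnesses so far. Apply Lemma 3 to get one vector, add it to $E$, and apply the lemma again to get a second. There will be at most $t$ witnesses, so the dimension in both applications is at most $3t$. The two vectors will be named $p_t$ and $q_t$ in an order specified below. The following estimates hold for either order.

When a correction $c$ is added to $\mu$,

$$\|\mu+c\|_2^2\le\big(\|\mu\|_2+3/\sqrt N\big)^2+\alpha .$$

By induction, after $t$ steps,

$$\|\mu\|_2\le3t/\sqrt N+\sqrt{t\alpha}\le7T/\sqrt N,$$

and the same holds for $\mu'$. Each of them thus has at most $49N/256$ entries exceeding $\alpha$. This gives $|J|\ge N/2$ at the next step, so the construction can continue.

An entry of $\mu$ or $\mu'$ changes only while it is at most $\alpha$, and then by at most $\alpha$. Consequently,

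$$\sum_{r\le t}p_r\succeq-2\alpha\mathbf 1,\qquad\sum_{r\le t}q_r\succeq-2\alpha\mathbf 1,\qquad p_t\succeq-\alpha\mathbf 1. \tag{7}$$

Also $\|p_t\|_2^2\ge(1-\alpha)^2>1/2$. Since $4\alpha\xi=1/N$, inequality (7) and orthogonality give

$$\frac1N\mathbf 1+2\xi\sum_{r\le t}p_r\in C_t\cap Q_t .$$

In particular, the instance $(f^t,X^t)$ has optimal value at least one.

*The answers.* If call $t$ is a row call, name the two vectors arbitrarily and answer correctly for $X^t$. If a point $x$ is returned, its witness is a point $x'\in Q_t$ with $x\preceq x'$. Later vectors are orthogonal to $x'$, so $x$ belongs to all later feasible sets.

If call $t$ is an objective call, answer correctly for $f^t$. This is possible before naming the vectors, because $C_t$ depends on them only through their sum. If a point $(x,s)$ is returned, its witness is a point $y\in C_t$ with $f^t(x)y\preceq x$. Name the vectors so that $q_t^Ty\ge p_t^Ty$. If the call is infeasible, name them arbitrarily.

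Later vectors are orthogonal to $y$. The left side of every later constraint, evaluated at $y$, is therefore

$$2\sum_{r\le t}q_r^Ty\ge\Big(2\sum_{r<t}q_r+p_t+q_t\Big)^Ty\ge\xi .$$

So $y$ remains in all later sets $C_{t'}$, and $(x,s)$ remains in all later hypographs.

In both cases the returned point minimizes over a larger set and belongs to every later set, so it remains a minimizer. Reports of infeasibility and valid inequalities also remain correct.

*The output.* Suppose that the method returns $\tilde x$ after $k<T$ calls, and put $n=k+1$. All answers are correct for $(f^k,X^k)$, so $\tilde x\in X^k$. Choose a last witness $x'\in Q_k$ with $\tilde x\preceq x'$, and construct $p_n,q_n$. All answers are also correct for $(f^n,X^n)$.

By (7), the vector

$$a=5\alpha\mathbf 1+2\sum_{r<n}q_r+p_n+q_n$$

is nonnegative. It satisfies $a^Ty\ge5\alpha+\xi$ for $y\in C_n$, whereas $a^T\tilde x\le a^Tx'=5\alpha$. Since $N/T^2\ge72^2\epsilon=5184\,\epsilon$,

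$$f^n(\tilde x)\le\frac{5\alpha}{5\alpha+\xi}=\Big(1+\frac N{5120\,T^2}\Big)^{-1}<\frac1{1+\epsilon}.$$

The optimal value is at least one, which contradicts the guarantee of the method. ∎

For $1/N\le\epsilon\le1$, Theorems 1 and 2 match up to the logarithmic factor.

### 3.3 Robustness-Distributiveness Tradeoff

Theorem 2 restricts how the parties use their data. We now let the holder of a single robust row and the holder of the objective exchange arbitrary messages. A nominal row with coefficients of polynomial length could be sent in one message. A robust row can force polynomially many.

We reduce from pointer chasing. One party holds a map $F_A:[D]\to[D]$, and the other holds $F_B:[D]\to[D]$, where $[D]=\{1,\dots,D\}$. Starting from $u_1=1$, define $v_r=F_A(u_r)$ and $u_{r+1}=F_B(v_r)$. Consider randomized protocols with at most $2m-1$ messages in which the holder of $F_A$ speaks first. Any such protocol that computes the parity of $u_{m+1}$ with error at most $1/3$ must communicate $\Omega(D/m)$ bits [22, Corollary 1.3]. We encode the pointers by the polynomial designs of Nisan and Wigderson [23].

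**Theorem 3** *Fix $c\ge1$ and let $M=1$. Consider a randomized protocol whose messages have at most $N^c$ bits. Suppose that, on every instance satisfying Assumption 1, the holder of the objective outputs $\tilde x\in X$ with $f_0(\tilde x)\ge f^*/2$ with probability at least $2/3$. Then the protocol needs $\Omega(N^{1/3}/\log N)$ messages in the worst case, with a constant depending only on $c$.*

*Proof* Let $N$ be large, and choose a prime $q\in[N^{1/3}/2,N^{1/3}]$. Put

$$d=\lceil3c\rceil+3,\qquad b=\lfloor d\log_2q\rfloor-1,\qquad D=2^b,\qquad m=\Big\lfloor\frac q{4db}\Big\rfloor .$$

Encode the elements of $[D]$ by $b$ bits. Assign distinct polynomials of degree less than $d$ over $\mathbb F_q$ to the $2D\le q^d$ pairs $(u,\beta)\in[D]\times\{0,1\}$. Let $G(u,\beta)\subset\mathbb F_q^2$ be the graph of the assigned polynomial. Each graph has $q$ points, and two distinct graphs share fewer than $d$.

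Use one block of $q^2$ coordinates for each $(r,l)\in[m]\times[b]$. This takes at most $N$ coordinates, and all vectors below vanish on the others. For sequences $u',v'\in[D]^m$, define two vectors by their blocks $(r,l)$:

- $\chi(u',v')$ is the indicator of $G(u'_r,\operatorname{bit}_l(v'_r))$;
- $a(u')$ is the indicator of $G(u'_r,1-\operatorname{bit}_l(F_A(u'_r)))$.

The holder of $F_A$ forms

$$X=\{x\in[0,1]^N:\ a(u')^Tx\le q/4\ \text{ for all }u'\in[D]^m\}.$$

This is one robust row, with scenarios $4a(u')/q$ and $e_1,\dots,e_N$, and right-hand side one.

Call $(u',v')$ *admissible* if $u'_1=1$, $u'_{r+1}=F_B(v'_r)$ for $r<m$, and $F_B(v'_m)$ is odd. The holder of $F_B$ forms

$$f_0(x)=\max\Big\{\sum_\omega\lambda_\omega:\ \lambda\succeq0,\ \sum_\omega\lambda_\omega\chi(\omega)\preceq x\Big\},$$

where $\omega$ ranges over admissible pairs. Assumption 1 holds.

Let $(u,v)$ be the true pointer sequence. If $u_{m+1}$ is odd, this pair is admissible. For every $u'$, the vectors $\chi(u,v)$ and $a(u')$ use distinct graphs in every block. Their inner product is thus at most $mbd\le q/4$. Hence $\chi(u,v)\in X$ and $f^*\ge1$.

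If $u_{m+1}$ is even, every admissible $(u',v')$ has a first index $r$ with $v'_r\ne v_r$. At that index $u'_r=u_r$, and some bit $l$ of $v'_r$ differs from that of $F_A(u_r)$. The vectors $\chi(u',v')$ and $a(u)$ then coincide on block $(r,l)$, so their inner product is at least $q$. It follows that $qf_0(x)\le a(u)^Tx$ for all $x\succeq0$, and hence $f^*\le1/4$.

The holder of the objective can therefore determine the parity by testing whether $f_0(\tilde x)\ge1/2$. Suppose that the protocol uses at most $m$ messages. Adding a dummy first message and a final answer gives at most $m+2\le2m-1$ messages and $O(N^{c+1/3})$ bits. The pointer-chasing bound requires

$$\Omega(D/m)=\Omega(q^{d-1})=\Omega(N^{c+2/3})$$

bits, a contradiction for large $N$. Finally, $m=\Omega(N^{1/3}/\log N)$. ∎

## 4 Conclusions

Under Assumption 1, the asymptotic guarantee of [1] can be replaced, for a modified method, by a bound of $O(\sqrt{N/\epsilon}\log(2MN/\epsilon))$ rounds. The bound does not depend on the uncertainty sets or on the scale of the data. For $1/N\le\epsilon\le1$, no deterministic oracle method improves on it by more than the logarithmic factor.

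Two questions remain open. We do not know whether the logarithmic factor can be removed. For unrestricted protocols at constant accuracy, there is also a gap between the exponent $1/3$ of Theorem 3 and the exponent $1/2$ of Theorem 1, which uses real-valued messages.

## References

1. K. Yang, J. Huang, Y. Wu, X. Wang, and M. Chiang, "Distributed robust optimization (DRO), Part I: Framework and example," *Optimization and Engineering*, vol. 15, 2014.
2. A. Mutapcic and S. Boyd, "Cutting-set methods for robust convex optimization with pessimizing oracles," *Optimization Methods and Software*, vol. 24, 2009.
3. M. Bürger, G. Notarstefano, and F. Allgöwer, "A polyhedral approximation framework for convex and robust distributed optimization," *IEEE Transactions on Automatic Control*, vol. 59, 2014.
4. A. Ben-Tal, E. Hazan, T. Koren, and S. Mannor, "Oracle-based robust optimization via online learning," *Operations Research*, vol. 63, 2015.
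5. N. Ho-Nguyen and F. Kılınç-Karzan, "Online first-order framework for robust convex optimization," *Operations Research*, vol. 66, 2018.
6. P. M. Vaidya, "A new algorithm for minimizing convex functions over convex sets," *Mathematical Programming*, vol. 73, 1996.
7. Y. T. Lee, A. Sidford, and S. C.-W. Wong, "A faster cutting plane method and its implications for combinatorial and convex optimization," *Proc. FOCS*, 2015.
8. Y. Nesterov, "Rounding of convex sets and efficient gradient methods for linear programming problems," *Optimization Methods and Software*, vol. 23, 2008.
9. J. Diakonikolas and G. Kornowski, "Nearly-tight oracle complexity of packing and covering linear programs," arXiv:2611.30805, 2026.
10. F. Kelly, A. Maulloo, and D. Tan, "Rate control for communication networks: shadow prices, proportional fairness and stability," *Journal of the Operational Research Society*, vol. 49, 1998.
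11. T. M. Cover, "An algorithm for maximizing expected log investment return," *IEEE Transactions on Information Theory*, vol. 30, 1984.
12. P. Tseng and D. P. Bertsekas, "On the convergence of the exponential multiplier method for convex programming," *Mathematical Programming*, vol. 60, 1993.
13. A. Nemirovski, "Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems," *SIAM Journal on Optimization*, vol. 15, 2004.
14. C. Lemaréchal, A. Nemirovskii, and Y. Nesterov, "New variants of bundle methods," *Mathematical Programming*, vol. 69, 1995.
15. P. McMullen, "Inequalities between intrinsic volumes," *Monatshefte für Mathematik*, vol. 111, 1991.
16. R. A. Vitale, "The Wills functional and Gaussian processes," *Annals of Probability*, vol. 24, 1996.
17. A. Liu, R. Paes Leme, and J. Schneider, "Optimal contextual pricing and extensions," *Proc. SODA*, 2021.
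18. P. Christiano, J. A. Kelner, A. Mądry, D. A. Spielman, and S.-H. Teng, "Electrical flows, Laplacian systems, and faster approximation of maximum flow in undirected graphs," *Proc. STOC*, 2011.
19. L. Lovász and S. Vempala, "The geometry of logconcave functions and sampling algorithms," *Random Structures and Algorithms*, vol. 30, 2007.
20. A. Nemirovski and D. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
21. M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford, "Uniform sampling for matrix approximation," *Proc. ITCS*, 2015; arXiv:1408.5099.
22. X. Mao, G. Yang, and J. Zhang, "Gadgetless lifting beats round elimination: Improved lower bounds for pointer chasing," *Proc. ITCS*, 2025; arXiv:2411.10996.
23. N. Nisan and A. Wigderson, "Hardness vs randomness," *Journal of Computer and System Sciences*, vol. 49, 1994.
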